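\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\hl}{\widehat\ell}
\newcommand{\new}{\mathrm{new}}
\newtheorem*{informal}{Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{The Price of Adaptivity in Adversarial $m$-Set Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an adversarial $m$-set bandit, the learner repeatedly picks $m$ of $d$ items and sees only their total loss. Bacchiocchi, Cesari, and Colomboni showed that adaptive adversaries can force regret of order $\sqrt{dT\log(K/\delta)}$, where $K=\binom dm$ and $\delta$ is the failure probability. For ordinary $K$-armed bandits, this exceeds the oblivious rate by a factor $\sqrt{\log K}$. We determine how this price depends on the adversary. Its \emph{switching dimension} $D$ is the largest number of items whose cumulative losses it can place, in every possible pattern, on the two sides of a gap of width $\sqrt{dT/m}$. For all $6m\le D\le d$, small $\delta$, and $T$ above a polynomial threshold, we prove that the minimax regret is
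\[
\Theta\left(\sqrt{dT\left(m\log\frac Dm+m\log\log\frac dm+\log\frac1\delta\right)}\right).
\]
An efficient algorithm attains this rate knowing only $D$ about the adversary, and $D=d$ recovers both earlier bounds. For $K$ arms the rate is $\sqrt{KT\log(D\log K/\delta)}$. Thus the full $\log K$ arises only when the adversary controls $K^{\Omega(1)}$ arms independently, whereas $\log\log K$ arises already at constant dimension. The upper bound covers low-rank losses and arbitrary opponents in unknown repeated games.
\end{abstract}

\section{Introduction}

This paper concerns adversarial $m$-set bandits. In each of $T$ rounds, a learner picks $m$ of $d$ items, pays their total loss, and observes nothing else. It competes with the best of the $K=\binom dm$ subsets in hindsight. The case $m=1$ is the ordinary $K$-armed bandit problem.

For $K$ arms and an oblivious adversary, the optimal regret at confidence $1-\delta$ has order $\sqrt{KT\log(1/\delta)}$ \cite{AB10,GL16}. Against adaptive adversaries, the classical guarantee has $\log(K/\delta)$ in place of $\log(1/\delta)$ \cite{CL06}. Bacchiocchi, Cesari, and Colomboni \cite{BCC26} proved that the difference is real. More generally, they showed that $\sqrt{dT\log(K/\delta)}$ is the minimax rate for $m$-sets against adaptive adversaries, and they attained it efficiently.

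Their adversary reacts to the learner separately on each of $\Theta(d)$ items. Many adaptive environments cannot do so. An opponent in a repeated game may follow any strategy, but it acts through a fixed payoff matrix. Losses driven by a few latent factors stay in a fixed subspace. The existing bounds do not say whether such environments cost as much as an unrestricted adversary, as little as an oblivious one, or something in between.

We give the minimax regret as a function of one parameter of the adversary, its switching dimension $D$. The term $m\log(d/m)$ in the unrestricted rate becomes $m\log(D/m)+m\log\log(d/m)$, and both summands are necessary. Table~\ref{tab} shows the result for ordinary bandits.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{@{}lll@{}}
\toprule
Adversary & Minimax regret & Reference\\
\midrule
Oblivious & $\Theta(\sqrt{KT\log(1/\delta)})$ & \cite{AB10,GL16}\\
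Adaptive, switching dimension $6\le D\le K$ & $\Theta(\sqrt{KT\log(D\log K/\delta)})$ & \textbf{This work}\\
Adaptive, rank $k$ with $6\log K\le k\le K$ & $\Theta(\sqrt{KT\log(k/\delta)})$ & \textbf{This work}\\
Adaptive, unrestricted & $\Theta(\sqrt{KT\log(K/\delta)})$ & \cite{CL06,BCC26}\\
\bottomrule
\end{tabular}
\caption{Regret of $K$-armed bandits at confidence $1-\delta$, for small $\delta$ and large $T$.}
\label{tab}
\end{table}

\section{Setting and problem formulation}

\paragraph{Notation.}
Fix integers $1\le m\le d/2$, and let
\[
\cX:=\{x\in\{0,1\}^d:\|x\|_1=m\},\qquad K:=|\cX|,\qquad r:=\frac md,\qquad b:=1+\log\frac1r .
\]
We identify actions with subsets of $[d]$. All hidden constants are universal. We use the elementary bounds $b\le d$ and $rb^2\le 3/2$, and
\begin{equation}\label{eq:count}
\#\{S\subseteq[d]:|S|\le k\}\le r^{-k}(1+r)^d\le e^{kb}\qquad\text{for every real }k\ge m .
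\end{equation}
The case $m>d/2$ reduces to ours by complementing actions \cite[Lemma~11]{BCC26}. That reduction negates the losses and adds multiples of $\one$, which preserves the dimension defined below.

\paragraph{Protocol.}
At round $t$, the adversary chooses $\ell_t\in\R^d$ with $|x^\top\ell_t|\le1$ for all $x\in\cX$. The learner draws $X_t$ from a distribution $p_t$ on $\cX$ and observes $Y_t:=X_t^\top\ell_t$. The $\sigma$-algebra $\mathcal F_{t-1}$ contains everything that precedes this draw, including $\ell_t$ and $p_t$, and $\E_t$ denotes expectation given $\mathcal F_{t-1}$. With $L_t:=\sum_{s\le t}\ell_s$, the regret is
\[
R_T:=\sum_{t=1}^TX_t^\top\ell_t-\min_{x\in\cX}x^\top L_T .
\]

\paragraph{Switching dimension.}
Set $\Delta:=\sqrt{dT/m}$, so that an advantage of $\Delta$ on each of $m$ items is worth $\sqrt{dmT}$. A set $S\subseteq[d]$ is \emph{switchable} in $\cC\subseteq\R^d$ if, for every $A\subseteq S$, there are $L\in\cC$ and $a\in\R$ such that
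\[
L_i\le a\quad(i\in A),\qquad L_i\ge a+\Delta\quad(i\in S\setminus A).
\]
An adversary has \emph{switching dimension at most $D$} if there is a non-random set $\cC$ that contains $L_1,\dots,L_T$ along every play and has no switchable set of size $D+1$. The learner does not know $\cC$. Every adversary has switching dimension at most $d$.

\paragraph{Weighted $m$-set distributions.}
For $\theta\in\R^d$, let $p_\theta(x)\propto e^{\theta^\top x}$ on $\cX$, with marginal vector $\pi$ and covariance matrix $\Sigma$. Cesari and Colomboni \cite[Corollary~1.2]{CC26} proved that
\begin{equation}\label{eq:cov}
\ker\Sigma=\R\one,\qquad y^\top\Sigma^+y\le\sum_i\frac{y_i^2}{\pi_i(1-\pi_i)}\quad\text{whenever }y^\top\one=0 ,
\end{equation}
where $\Sigma^+$ is the pseudoinverse.

\section{Original contributions}

For $m\le D\le d$ and $\delta\in(0,1)$, define
\[
\Lambda:=m\log\frac{eDb}{m}+\log\frac1\delta .
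\]

\subsection{Upper bound}

\begin{informal}[Informal version of Theorem~\ref{thm:upper}]
An efficient algorithm has regret $O(\sqrt{dT\Lambda})$ with probability at least $1-\delta$ against every adaptive adversary of switching dimension at most $D$.
\end{informal}

\paragraph{Challenges and techniques.}
Consider $m=1$. The usual analysis pays $\log K$ for a union bound over the estimation errors of all arms. Small dimension does not shrink this union bound, because even an adversary of constant rank may be able to make any of the $K$ arms optimal. It can wait until some arm looks much worse than it is and then favor that arm. Our proof uses two ideas instead.

First, we take a union bound over \emph{sets} of arms. If many arms truly outperform the learner, then the losses of all of them must have been overestimated. For a fixed large set this is very unlikely, and small dimension leaves few candidate sets. Hence only $\mathrm{poly}(D,\log(K/\delta))$ arms are far ahead of the learner at any one time, although their identities may keep changing.

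Second, the algorithm forgets old errors. It holds the score of each arm above a floor, until the total amount added to that score reaches a fixed budget. If an arm has used its whole budget, the added amount pays for the ordinary union bound. If it has not, then only the error accumulated while the arm was far ahead matters. By the first idea, the total variance of these errors over all arms is small.

\subsection{Lower bound}

\begin{informal}[Informal version of Theorem~\ref{thm:lower}]
For $D\ge6m$, small $\delta$, and large $T$, every algorithm has regret $\Omega(\sqrt{dT\Lambda})$ with probability at least $\delta$ against some adversary of switching dimension at most $D$.
\end{informal}

\paragraph{Challenges and techniques.}
The term $\log(D/m)$ follows from the construction of \cite{BCC26} with fewer favorable items. The term $\log\log(d/m)$ needs a different adversary, which we describe for $m=1$.

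Half of the arms are bad and the others are tied. The bad arms are costly enough that the learner can rarely afford to sample them, so some tied arms are mistaken for bad ones. The adversary splits time into about $\sqrt{\log K}$ epochs. In each epoch it may give a discount to one tied arm. If the learner samples that arm often, the adversary takes the discount back. Only one arm is ever displaced, so the dimension stays bounded, yet the adversary gets many attempts and needs just one to succeed.

The difficulty is to find an arm that the learner is about to ignore, as such arms may be a vanishing fraction of the tied ones. The adversary finds one by running multiplicative weights on the learner's past behavior.

\section{Related work}

High-probability bounds against adaptive adversaries go back to Auer et al.\ \cite{ACFS02}. Zimmert and Lattimore \cite{ZL22} obtained $O(\sqrt{dT\log(K/\delta)})$ for linear bandits with $K$ actions. For $m$-sets, Ito et al.\ \cite{Ito19} proved an $\Omega(\sqrt{dmT})$ lower bound against oblivious adversaries.

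The closest work is \cite{BCC26}. From it we take the use of weighted $m$-set distributions together with \eqref{eq:cov}, the idea of a bias that is linear in the action, the noise distribution in the lower bounds, and the counting argument behind Lemma~\ref{lem:neglect}. Propositions~\ref{prop:dense} and~\ref{prop:dim} adapt its constructions, and we use its $\log(1/\delta)$ lower bound directly.

Switching dimension is a scale-sensitive dimension in the sense of Alon et al.\ \cite{ABCH97}, applied to cumulative losses. Lemma~\ref{lem:sets} is the disambiguation argument of \cite{AHHM21}. Floors on weights are familiar from tracking \cite{HW01}, and link functions that grow faster than the exponential were used in \cite{AB10} to remove logarithmic factors. Low-rank losses were studied with full information in \cite{HKLM16}. Bandit play against an opponent in a fixed game is studied in \cite{ILMTW26}, with the pure maximin value as the benchmark.

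\section{Minimax regret as a function of the switching dimension}

\subsection{Bounds on the dimension}\label{sec:dim}

The following two results are proved in Appendix~\ref{app:dim}. The first gives examples, and the second is the only consequence of the definition that the upper bound uses.

\begin{proposition}\label{prop:examples}
An adaptive adversary has switching dimension at most
\begin{enumerate}
\item[(a)] $k+1$, if its loss vectors lie in a fixed subspace of dimension $k$;
\item[(b)] $1+8\sqrt{mT/d}+16T\log(M)/(dm)$, if its loss vectors lie in the convex hull of $M$ fixed vectors whose action losses are in $[-1,1]$.
\end{enumerate}
\end{proposition}

\begin{lemma}\label{lem:sets}
Let $D\ge m$, and suppose that $\cC$ has no switchable set of size $D+1$. There is a family $\cB$ of subsets of $[d]$ with $\log|\cB|\le2Db^2$ such that, for all $L\in\cC$ and $a\in\R$, some $B\in\cB$ satisfies
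\[
\{i:L_i\le a\}\subseteq B\subseteq\{i:L_i<a+\Delta\}.
\]
\end{lemma}

\subsection{Algorithm and high-probability regret}\label{sec:alg}

Define an increasing link function $f:\R\to(0,1)$ by
\[
\log\frac{f(z)}{1-f(z)}=\log\frac rb+z+(b-1)(z-1-3\log b)_+ ,
\]
and set
\[
\eta:=\sqrt{\frac{\Lambda}{dT}},\qquad\lambda:=32\eta d,\qquad\alpha:=\frac1{10b},\qquad\zeta:=\log\frac b{1-r}.
\]
Then $f(\zeta)=r$. If $\lambda>1/2$, every algorithm satisfies $R_T\le2T\le128\sqrt{dT\Lambda}$, so we assume $\lambda\le1/2$.

In Algorithm~\ref{alg}, the score $z_{t,i}$ of an item is a raw score $y_{t,i}$ plus a credit $c_{t,i}\in[0,b]$. The credit keeps the score nonnegative for as long as it can. An item also pays a small one-time charge $\alpha$ when its marginal first exceeds $1/2$. This charge compensates for the estimation errors of items that are selected almost always.

\begin{algorithm}[h]
\caption{}\label{alg}
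\begin{algorithmic}[1]
\Require $T$, $\delta$, $D$
\State $y_1\gets\zeta\one$, \ $c_1\gets\mathbf0$, \ $z_1\gets y_1$
\For{$t=1,\dots,T$}
\State $\mu_{t,i}\gets f(z_{t,i})$ and $h_{t,i}\gets\one\{\mu_{t,i}>1/2\}$ for all $i$
\State $h^\new_{t,i}\gets\one\{t\text{ is the first round with }h_{t,i}=1\}$ for all $i$
\State Find $p_t=p_{\theta_t}$ whose marginals satisfy $\|\pi_t-(1-\lambda)\mu_t-\lambda r\one\|_\infty\le\lambda r/2$\label{line:fit}
\State $v_{t,i}\gets\pi_{t,i}(1-\pi_{t,i})$, \ $V_t\gets\mathrm{diag}(v_t)$, \ $C_t\gets V_t^{-1/2}\,\mathrm{Cov}(p_t)\,V_t^{-1/2}$
\State Draw $X_t\sim p_t$, observe $Y_t$, and set $\hl_t\gets V_t^{-1/2}C_t^+V_t^{-1/2}(X_t-\pi_t)Y_t$
\State $\tau_{t,i}\gets\eta^2/v_{t,i}$ and $s_{t,i}\gets-\eta\hl_{t,i}+7(1-2h_{t,i})\tau_{t,i}-\alpha h^\new_{t,i}$ for all $i$
\State Choose $\nu_t\in\R$ such that $\sum_if(z_{t+1,i})=m$, where\label{line:norm}
\Statex \qquad\quad $y_{t+1}=y_t+s_t+\nu_t\one$, \ $c_{t+1,i}=\min\{b,\max\{c_{t,i},-y_{t+1,i}\}\}$, \ $z_{t+1}=y_{t+1}+c_{t+1}$
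\EndFor
\end{algorithmic}
\end{algorithm}

The sum in line~\ref{line:norm} is continuous and nondecreasing in $\nu_t$, with limits $0$ and $d$, so a solution exists.

\begin{theorem}\label{thm:upper}
There is a universal constant $C$ with the following property. Let $1\le m\le d/2$, $m\le D\le d$, $T\ge1$, and $\delta\in(0,1)$. Against every adaptive adversary of switching dimension at most $D$, Algorithm~\ref{alg} satisfies $R_T\le C\sqrt{dT\Lambda}$ with probability at least $1-\delta$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}.

\subsection{Implementation}

Each round needs the solution of the monotone scalar equation in line~\ref{line:norm} and $\mathrm{poly}(d,T)$ further arithmetic operations. Indeed, the moments of $p_\theta$ can be computed, and a sample drawn, in $\mathrm{poly}(d)$ operations \cite{ChL97}. For line~\ref{line:fit}, let $\pi^\star:=(1-\lambda)\mu_t+\lambda r\one$ and consider
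\[
\theta\mapsto\log\sum_{x\in\cX}e^{\theta^\top x}-\theta^\top\pi^\star .
\]
This function is nonnegative, equals $\log K$ at the origin, and has Hessian at most $mI$. Its gradient is the marginal vector of $p_\theta$ minus $\pi^\star$. Gradient descent with step $1/m$ therefore reaches gradient norm $\lambda r/2$ within $1+8m\log K/(\lambda r)^2=O(dTb)$ steps.

\subsection{Matching lower bound and consequences}

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ with the following property. Let $1\le m\le d/2$, $\min\{6m,d\}\le D\le d$, $0<\delta\le2^{-36}$, and
\[
T\ge dmb^2+4dm^2\log(1/\delta).
\]
For every randomized algorithm there is a deterministic adaptive adversary, with switching dimension at most $D$ and action losses in $[0,1]$, such that $\Pp(R_T\ge c\sqrt{dT\Lambda})\ge\delta$. If $D\ge mb$, its loss vectors can also be taken in a fixed subspace of dimension at most $D$.
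\end{theorem}

The proof is in Appendix~\ref{app:lower}. At $D=d$ we have $\Lambda=\Theta(\log(K/\delta))$, which gives the rates of \cite{BCC26}. Taking $m=1$ and using Proposition~\ref{prop:examples}(a) gives the following.

\begin{corollary}
The two middle rows of Table~\ref{tab} hold for all $\delta\le2^{-36}$ and $T\ge K(1+\log K)^2+4K\log(1/\delta)$.
\end{corollary}

Theorem~\ref{thm:upper} also applies to every player of a repeated game at once. Recall that a distribution over action profiles is an $\eps$-coarse correlated equilibrium if no player can lower its expected loss by more than $\eps$ by committing to one fixed action.

\begin{corollary}
Suppose that each of $P$ players picks an $m$-set, and that each player's loss lies in $[-1,1]$ and is linear in its own action. Let $\eps,\delta\in(0,1)$ and
\[
T\ge\frac{C'd}{\eps^2}\left(m\log\frac{ePb}{\eps}+\log\frac1\delta\right),
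\]
where $C'$ is a universal constant. If the players run independent, suitably tuned copies of Algorithm~\ref{alg}, then with probability at least $1-\delta$ the empirical distribution of play is an $\eps$-coarse correlated equilibrium.
\end{corollary}

\begin{proof}
Let $S:=T/(dm)\ge1$. Each player faces at most $M=K^{P-1}$ loss vectors, and $\log M\le Pmb$. By Proposition~\ref{prop:examples}(b), it may use $D=\min\{d,\lceil25mPbS\rceil\}$. With confidence parameter $\delta/P$, Theorem~\ref{thm:upper} gives
\[
(R_T/T)^2=O\big((\log(ePbS)+m^{-1}\log(1/\delta))/S\big)
\]
for all players simultaneously. This is at most $\eps^2$ when $C'$ is large.
\end{proof}

For fixed $P$, $\eps$, and $\delta$, this is $O(dm\log\log(d/m))$ rounds as $d/m\to\infty$, compared with the $O(dm\log(d/m))$ rounds that follow from \cite{BCC26}.

We leave open the exact rate for $D<6m$, and whether the double logarithm remains necessary for adversaries of constant rank.

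\appendix

\section{Proofs from Section~\ref{sec:dim}}\label{app:dim}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
(a) Let $\cC$ be the subspace. If $|S|>k+1$, some $w\ne\mathbf0$ supported on $S$ is orthogonal to $\cC$ and to $\one$. In particular, $w$ has a positive entry. A pair $(L,a)$ realizing $A=\{i\in S:w_i\le0\}$ would give $w^\top(L-a\one)>0$, a contradiction.

(b) Let $\cC$ consist of all sums of at most $T$ vectors from the convex hull. For each of the $M$ vectors $\ell$, let $\ell'$ be obtained by clipping its entries to the interval between its $m$-th smallest and $m$-th largest entries, and let $\omega$ be the length of this interval. The largest and smallest action losses differ by $m\omega+\|\ell-\ell'\|_1$. Hence $\omega\le2/m$ and $\|\ell-\ell'\|_1\le2$.

Take a switchable set of size $2n$ and split it into pairs. Let $w$ equal $(1,-1)$ or $(-1,1)$ on each pair, independently and uniformly, and $0$ elsewhere. For every such $w$, some $L\in\cC$ has $w^\top L\ge n\Delta$, so one of the $M$ vectors has $w^\top\ell\ge n\Delta/T$. The maximal inequality for sub-Gaussian variables gives
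\[
\frac{n\Delta}T\le2+\E\max_\ell w^\top\ell'\le2+\frac2m\sqrt{2n\log M}.
\]
Therefore $n\le4T/\Delta+8T^2\log(M)/(m\Delta)^2$. The dimension is at most twice this bound plus one.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sets}]
We follow \cite{AHHM21}. A pair $(L,a)$ defines a partial labeling of $[d]$: item $i$ gets label $1$ if $L_i\le a$, label $0$ if $L_i\ge a+\Delta$, and no label otherwise. For a family $\mathcal Q$ of such labelings, let $\mathrm{sh}(\mathcal Q)$ count the sets on which $\mathcal Q$ realizes all binary patterns. By \eqref{eq:count}, $\mathrm{sh}(\mathcal Q)\le e^{Db}$.

Let $\mathcal Q_{i,y}$ be the members of $\mathcal Q$ giving label $y$ to $i$. A set counted for either $\mathcal Q_{i,0}$ or $\mathcal Q_{i,1}$ avoids $i$ and is counted for $\mathcal Q$. If it is counted for both, its union with $\{i\}$ is counted for $\mathcal Q$ too. Thus $\mathrm{sh}(\mathcal Q_{i,0})+\mathrm{sh}(\mathcal Q_{i,1})\le\mathrm{sh}(\mathcal Q)$.

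To complete a given partial labeling, start with the full family $\mathcal Q$ and scan $i=1,\dots,d$. Guess the label $y$ that maximizes $\mathrm{sh}(\mathcal Q_{i,y})$, breaking ties toward $0$. If the true label is $1-y$, output $1-y$ and replace $\mathcal Q$ by $\mathcal Q_{i,1-y}$. Otherwise output $y$. Each correction at least halves $\mathrm{sh}(\mathcal Q)\ge1$, so there are at most $2Db$ corrections. Their positions determine the output. By \eqref{eq:count}, there are at most $e^{2Db^2}$ outputs, and we take their supports as $\cB$.
\end{proof}

\section{Proofs from Section~\ref{sec:alg}}\label{app:upper}

Write $\beta:=\log(8/\delta)$ and $z_\star:=2+3\log b$. We have $\eta^2dT=\Lambda$, and each of $m$, $mz_\star$, and $\beta$ is $O(\Lambda)$.

Let $F(z):=\int_{-\infty}^zf$. The log-odds of $f$ are positive at $z_\star$ and have slope at least $1$. Together with the definition of $f$, this gives
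\begin{equation}\label{eq:link}
\frac r{2b}\le f(0)\le\frac rb,\quad f(z_\star)>\frac12,\quad F(z)\ge(z-z_\star-1)_+,\quad F(\zeta)=\log\frac1{1-r}\le2r .
\end{equation}
The credits are nondecreasing in $t$, and
\begin{equation}\label{eq:credit}
c_{t,i}<b\ \Rightarrow\ z_{t,i}\ge0,\qquad c_{t+1,i}>c_{t,i}\ \Rightarrow\ z_{t+1,i}\le0 .
\end{equation}
By line~\ref{line:fit}, $\pi_t=(1-\lambda)\mu_t+\lambda q_t$ with $q_t\in[r/2,3/4]^d$ and $\one^\top q_t=m$. Hence $q_t\in\mathrm{conv}(\cX)$, and
\begin{equation}\label{eq:marg}
\pi_{t,i}\ge\frac{\max\{\mu_{t,i},\lambda r\}}2,\quad1-\pi_{t,i}\ge\frac\lambda4,\quad v_{t,i}\ge\frac{\mu_{t,i}(1-\mu_{t,i})}2,\quad\frac1{v_{t,i}}\le\frac4{\lambda r}.
\end{equation}
The third bound uses concavity, and the fourth uses $1/v=1/\pi+1/(1-\pi)$. In particular, $\tau_{t,i}\le\eta/(8m)\le1/(512d)$.

\begin{lemma}\label{lem:est}
For every $t$ and every $\mathcal F_{t-1}$-measurable $w\in\R^d$,
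\[
\E_t\hl_t-\ell_t\in\R\one,\quad\E_t(w^\top\hl_t)^2\le\sum_i\frac{w_i^2}{v_{t,i}},\quad\sum_iv_{t,i}\hl_{t,i}^2\le\frac{4d}\lambda,\quad\eta\|\hl_t\|_2\le\frac1{8\sqrt m}.
\]
\end{lemma}

\begin{proof}
We drop the index $t$. Let $q$ be a unit eigenvector of $C$ with eigenvalue $\omega>0$. Applying \eqref{eq:cov} to $y=\Sigma V^{-1/2}q=\omega V^{1/2}q$ gives $\omega\le\omega^2$. Thus $C^+\preceq I$.

Since $\E_t[(X-\pi)Y]=\Sigma\ell$, we have $\E_t\hl=V^{-1/2}C^+CV^{1/2}\ell$. The first claim follows because $I-C^+C$ projects onto the span of $V^{1/2}\one$. Since $|Y|\le1$, we have $\E_t[\hl\,\hl^\top]\preceq V^{-1/2}C^+V^{-1/2}\preceq V^{-1}$, which is the second claim. Next, by \eqref{eq:marg},
\[
\sum_iv_i\hl_i^2\le\sum_i\frac{(X_i-\pi_i)^2}{v_i}\le\sum_{i:X_i=1}\frac1{\pi_i}+\sum_i\frac{\pi_i}{1-\pi_i}\le\frac{2m}{\lambda r}+\frac{4m}\lambda\le\frac{4d}\lambda .
\]
The last claim follows from this bound and $1/v_i\le4/(\lambda r)$.
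\end{proof}

Define the estimation noise and its biased version by
\[
\xi_t:=\eta(\hl_t-\E_t\hl_t),\qquad n_{t,i}:=\xi_{t,i}-7(1-2h_{t,i})\tau_{t,i}.
\]
Then $\|\xi_t\|_2\le1/(4\sqrt m)$, $|n_{t,i}|\le1$, and
\begin{equation}\label{eq:step}
s_t=-\eta\E_t\hl_t-n_t-\alpha h^\new_t .
\end{equation}
Since $e^u\le1+u+u^2$ for $|u|\le1$, every $\mathcal F_{t-1}$-measurable $w$ with $\|w\|_2^2\le3m$ satisfies
\begin{equation}\label{eq:mgf}
\E_t\exp(w^\top\xi_t)\le\exp\Big(\sum_iw_i^2\tau_{t,i}\Big).
\end{equation}
Call a sequence $(w_t)$ of such vectors \emph{admissible} if $(1-2h_{t,i})w_{t,i}\in[0,1]$ for all $t$ and $i$. In that case $w_t^\top n_t=w_t^\top\xi_t-7\sum_i|w_{t,i}|\tau_{t,i}$, so
\begin{equation}\label{eq:super}
\exp\Big(\sum_{s\le t}w_s^\top n_s\Big)\quad\text{is a supermartingale.}
\end{equation}
We repeatedly use Ville's inequality: with probability at least $1-\delta/8$, a nonnegative supermartingale never exceeds $e^\beta$ times its initial value.

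Let $J:=\sum_t\|h_t^\new\|_1$ be the number of items that pay the charge.

\begin{lemma}\label{lem:reduce}
With probability at least $1-3\delta/8$, we have $\eta R_T\le O(\Lambda)+\max_{x\in\cX}\Gamma(x)$, where
\[
\Gamma(x):=\sum_{t=1}^T(x-h_t)^\top n_t-x^\top c_{T+1}-\frac{\alpha J}4 .
\]
\end{lemma}

\begin{proof}
Let $\sigma_{t,i}:=b$ if $z_{t,i}>3\log b$, and $\sigma_{t,i}:=1$ otherwise. In the first case the odds of $\mu_{t,i}$ exceed $rb^2$, so $\mu_{t,i}\ge2rb^2/5$. There are thus at most $5d/(2b^2)$ such items, and $\sum_i\sigma_{t,i}\le3d$. For these items, \eqref{eq:marg} gives $1/v_{t,i}\le5/(rb^2)+4/\lambda\le9/(\lambda rb^2)$, so $\eta|\hl_{t,i}|\le3/(16b)$ by Lemma~\ref{lem:est}. For all items, $\eta|\hl_{t,i}|\le1/8$ and $7\tau_{t,i}+\alpha\le1/(2b)$. Therefore $\sigma_{t,i}|s_{t,i}|\le1$ for every $i$.

It follows that, between $z_{t,i}$ and $z_{t,i}+s_{t,i}$, the log-odds of $f$ have slope at most $\sigma_{t,i}$ and change by at most $1$. On that interval $f'\le e\sigma_{t,i}\mu_{t,i}(1-\mu_{t,i})\le6\sigma_{t,i}v_{t,i}$. With $\Phi(z):=\sum_iF(z_i)$, we obtain
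\[
\Phi(z_t+s_t)\le\Phi(z_t)+\mu_t^\top s_t+3\sum_i\sigma_{t,i}v_{t,i}s_{t,i}^2 .
\]
Convexity of $\Phi$ at $z_{t+1}$, together with \eqref{eq:link} and \eqref{eq:credit}, gives
\[
\Phi(z_{t+1})\le\Phi(z_t+s_t)+m\nu_t+\frac rb\|c_{t+1}-c_t\|_1 .
\]
We sum over $t$ and use $\Phi(z_1)\le2m$, $\|c_{T+1}\|_1\le db$, $\zeta\ge0$, and $\Phi(z_{T+1})\ge x^\top z_{T+1}-m(z_\star+1)$. The terms $m\nu_t$ cancel, leaving, for all $x\in\cX$,
\begin{equation}\label{eq:omd}
\sum_t(x-\mu_t)^\top s_t+x^\top c_{T+1}\le m(z_\star+4)+3\sum_{t,i}\sigma_{t,i}v_{t,i}s_{t,i}^2 .
\end{equation}

Let $S_t:=\eta^2\sum_i\sigma_{t,i}v_{t,i}\hl_{t,i}^2$. Since $s_{t,i}^2\le3(\eta^2\hl_{t,i}^2+49\tau_{t,i}^2+\alpha^2h^\new_{t,i})$ and $v_{t,i}\le1/4$, the last term of \eqref{eq:omd} is at most $9\sum_tS_t+2\Lambda+\alpha J/4$. Lemma~\ref{lem:est} gives $0\le S_t\le1$ and $\E_tS_t\le3\eta^2d$, so $\E_te^{S_t}\le e^{6\eta^2d}$. Hence $\sum_tS_t\le6\Lambda+\beta$ with probability at least $1-\delta/8$.

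By \eqref{eq:step} and $\one^\top(x-\mu_t)=0$,
\[
\eta(\mu_t-x)^\top\ell_t=(x-\mu_t)^\top s_t+(x-h_t)^\top n_t+(h_t-\mu_t)^\top n_t+\alpha(x-\mu_t)^\top h_t^\new .
\]
The last term sums over $t$ to at most $\alpha m-\alpha J/2$. For the third term, $|h_{t,i}-\mu_{t,i}|=\min\{\mu_{t,i},1-\mu_{t,i}\}\le4v_{t,i}$. Thus $\sum_i|h_{t,i}-\mu_{t,i}|\tau_{t,i}\le4\eta^2d$ and $\|h_t-\mu_t\|_2^2\le m$. By \eqref{eq:mgf}, the third term sums to at most $32\Lambda+\beta$ with probability at least $1-\delta/8$. Together with \eqref{eq:omd}, these bounds give
\[
\eta\sum_t(\mu_t-x)^\top\ell_t\le O(\Lambda)+\Gamma(x)\qquad\text{for all }x\in\cX .
\]
Finally, $(\pi_t-\mu_t)^\top\ell_t\le2\lambda$. By the Azuma--Hoeffding inequality, with probability at least $1-\delta/8$ we have $\sum_t(X_t-\mu_t)^\top\ell_t\le2\lambda T+\sqrt{2T\beta}=O(\Lambda/\eta)$.
\end{proof}

The next lemma controls noise accumulated on an adaptively chosen collection of rounds and items. Its cost depends on the total variance and not on the number of items involved.

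\begin{lemma}\label{lem:reflect}
Let $\mathcal E_t\subseteq\{i:h_{t,i}=0\}$ be $\mathcal F_{t-1}$-measurable, and fix $A\ge1$. Define $Q_1:=\mathbf0$ and $Q_{t+1,i}:=(Q_{t,i}+n_{t,i}\one\{i\in\mathcal E_t\})_+$. With probability at least $1-\delta/8$,
\[
\max_{x\in\cX}x^\top Q_{T+1}\le m\log(1+A)+\frac5A\sum_t\sum_{i\in\mathcal E_t}\tau_{t,i}+\beta .
\]
\end{lemma}

\begin{proof}
Let
\[
\Psi(Q):=\max\big\{w^\top Q-\Omega(w):w\in[0,1]^d,\ \|w\|_1\le m\big\},\qquad\Omega(w):=\sum_i\int_0^{w_i}\log(1+Au)\,du .
\]
Then $\Psi(\mathbf0)=0$, $\Psi(Q)=\Psi(Q_+)$, and $x^\top Q\le\Psi(Q)+m\log(1+A)$ for $x\in\cX$.

Let $w$ be the maximizer at $Q_t$, and write $\bar w_i:=w_i+1/A$. The Bregman divergence of $\Omega$ between $w'$ and $w$ is $\sum_i[\bar w_i'\log(\bar w_i'/\bar w_i)-\bar w_i'+\bar w_i]$. By first-order optimality, the objective at $w'$ is smaller than the objective at $w$ by at least this amount. Moreover, for $p>0$ and $|n|\le1$,
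\[
\sup_{p'>0}\big[(p'-p)n-p'\log(p'/p)+p'-p\big]=p(e^n-1-n)\le pn^2 .
\]
With all sums below taken over $i\in\mathcal E_t$, and using $n_{t,i}^2\le2\xi_{t,i}^2+\tau_{t,i}$, we obtain
\[
\Psi(Q_{t+1})-\Psi(Q_t)\le\sum(w_in_{t,i}+\bar w_in_{t,i}^2)\le U+U'+\sum(\bar w_i-7w_i)\tau_{t,i},
\]
where $U:=\sum w_i\xi_{t,i}$ and $U':=2\sum\bar w_i\xi_{t,i}^2$. We have $|U|\le1/4$ and $0\le U'\le1/4$. Therefore, by Lemma~\ref{lem:est},
\[
\E_te^{U+U'}\le1+2\E_tU^2+2\E_tU'\le\exp\Big(\sum(2w_i+4\bar w_i)\tau_{t,i}\Big).
\]
Hence $\E_t\exp(\Psi(Q_{t+1})-\Psi(Q_t))\le\exp(\frac5A\sum\tau_{t,i})$, and Ville's inequality applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:reduce}, it suffices to show that $\max_x\Gamma(x)\le O(\Lambda)$ with probability at least $1-5\delta/8$.

Call item $i$ \emph{marked} at round $t$ if $h_{s,i}=1$ for some $s\le t$. Label the items $1,2,\dots$ in the order in which they become marked, breaking ties by index. For a set $I$ of labels, let $I_t$ be the set of items that are marked at round $t$ and have a label in $I$. Define
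\[
N_{t,i}:=\sum_{s<t}n_{s,i}\one\{i\text{ is unmarked at round }s\},\quad J_0:=\lceil40mb^2\rceil,\quad H:=2Db^2+J_0b+\beta .
\]
Let $\cB'$ consist of all sets obtained by deleting at most $J_0$ items from a member of the family $\cB$ of Lemma~\ref{lem:sets}. By \eqref{eq:count}, $\log|\cB'|+\beta\le H$.

\medskip\noindent\textbf{Four union bounds.}
Each of the following statements holds with probability at least $1-\delta/8$:
\begin{align}
&\textstyle\sum_t(x-h_t)^\top n_t\le mb+\beta&&\text{for all }x\in\cX,\label{e1}\\
&\textstyle\sum_t(\one_{I_t}-h_t)^\top n_t\le m\log(eJ_0/m)+\beta&&\text{for all }I\subseteq[J_0],\ |I|\le m,\label{e2}\\
&\textstyle\sum_{i\in B}(N_{T+1,i}-b)\le m+\beta&&\text{for all }B\subseteq[d],\ |B|\le m,\label{e3}\\
&\textstyle\sqrt{m/|B|}\,\sum_{i\in B}N_{t,i}\le H&&\text{for all }t\text{ and }B\in\cB',\ |B|\ge m.\label{e4}
\end{align}
In each line the coefficients of $n_t$ form an admissible sequence, since $\|h_t\|_1\le2m$. We apply Ville's inequality to the sum of the corresponding supermartingales \eqref{eq:super}. For \eqref{e3}, the set $B$ receives weight $e^{-b|B|}$, and these weights total at most $(1+e^{-b})^d\le e^m$.

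If $J\ge J_0$, then $\alpha J/4\ge mb$ and \eqref{e1} gives $\Gamma(x)\le\beta$. It remains to treat outcomes with $J<J_0$. Taking $I$ in \eqref{e2} to be the labels of the marked items of $x$ gives
\begin{equation}\label{eq:gamma}
\Gamma(x)\le O(\Lambda)+\sum_{i\in x}(N_{T+1,i}-c_{T+1,i}).
\end{equation}

\medskip\noindent\textbf{Few items are far ahead.}
Define the noiseless score $G_{t,i}:=\zeta+\sum_{s<t}(\nu_s-\eta\E_s\hl_{s,i})$. By Lemma~\ref{lem:est}, $G_t+\eta L_{t-1}\in\R\one$. By \eqref{eq:step},
\begin{equation}\label{eq:error}
N_{t,i}-c_{t,i}=G_{t,i}-z_{t,i}\qquad\text{if $i$ is unmarked at round $t$.}
\end{equation}
Set $g:=z_\star+1+\eta\Delta$. Since $m\eta\Delta=\sqrt{m\Lambda}$, we have $mg=O(\Lambda)$. Let
\[
\mathcal E_t:=\{i:\ i\text{ is unmarked at round }t,\ G_{t,i}\ge g,\ c_{t,i}<b\}.
\]
The set $\mathcal E_1$ is empty. For $t\ge2$, Lemma~\ref{lem:sets} gives a member of $\cB$ that contains $\mathcal E_t$ and on which $G_{t,i}>z_\star+1$. Delete its marked items to obtain $B\in\cB'$, which still contains $\mathcal E_t$. Each $i\in B$ has $z_{t,i}<z_\star$ by \eqref{eq:link}, and so $N_{t,i}>1$ by \eqref{eq:error}. By \eqref{e4}, either $|B|<m$ or $\sqrt{m|B|}\le H$. In both cases $|\mathcal E_t|\le H^2/m$.

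For $i\in\mathcal E_t$, \eqref{eq:link} and \eqref{eq:credit} give $r/(2b)\le\mu_{t,i}\le1/2$, so $\tau_{t,i}\le8b\eta^2/r$. Thus
\[
\sum_t\sum_{i\in\mathcal E_t}\tau_{t,i}\le8b\Lambda(H/m)^2 .
\]
Our fifth event is that of Lemma~\ref{lem:reflect}, with $A:=40b(\Lambda/m)(H/m)^2$. Both $b$ and $D/m$ are at most $e^{\Lambda/m}$, so $\log(1+A)=O(\Lambda/m)$. We conclude that $\max_xx^\top Q_{T+1}=O(\Lambda)$.

\medskip\noindent\textbf{Conclusion.}
Consider an item with $c_{T+1,i}<b$. We claim that
\[
N_{t,i}-c_{t,i}\le g+1+Q_{t,i}\qquad\text{for all }t\le T+1 .
\]
This holds at $t=1$. For the step from $t$ to $t+1$ there are three cases.
\begin{itemize}
\item If $i$ is marked at round $t$, the left side does not increase and the right side is unchanged.
\item If $i\in\mathcal E_t$, the left side changes by at most $n_{t,i}$ and the right side by at least $n_{t,i}$.
\item Otherwise $G_{t,i}<g$ and $z_{t,i}\ge0$. By \eqref{eq:error}, the left side is below $g$ at time $t$, and hence below $g+1$ at time $t+1$.
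\end{itemize}
These items therefore contribute at most $m(g+1)+x^\top Q_{T+1}=O(\Lambda)$ to \eqref{eq:gamma}. The items with $c_{T+1,i}=b$ contribute at most $m+\beta$ by \eqref{e3}. Hence $R_T\le O(\Lambda/\eta)=O(\sqrt{dT\Lambda})$.
\end{proof}

\section{Proof of the lower bound}\label{app:lower}

Throughout, we fix a randomized algorithm and assume $T\ge dmb^2$.

\subsection{Preliminary lemmas}

Before play, the adversary draws hidden variables $\Xi$ and independent noises $Z_t\sim\mathrm{Unif}[-1,1]$. Let $\gamma_t:=1-Z_t^2$, which has mean $2/3$ and variance $4/45$. The losses are
\[
\ell_{t,i}:=\frac1m\left(\frac{1+Z_t}2+\gamma_tu_{t,i}\right),
\]
where $u_t\in[-1/16,1/16]^d$ is a function of $\Xi$ and the past actions. The regret against $x$ is then $m^{-1}\sum_t\gamma_t(X_t-x)^\top u_t$.

We use the following facts from \cite[Lemma~12 and its proof]{BCC26}. For $|u|,|v|\le1/16$, the variable $Z_t/2+u\gamma_t$ takes values in $[-1/2,1/2]$ and has a positive density $p_u$ there, with
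\begin{equation}\label{eq:chi}
\mathrm{KL}(p_u\|p_v)\le\chi^2(p_u\|p_v)\le80(u-v)^2 .
\end{equation}
Thus action losses lie in $[0,1]$, and $Y_t-1/2$ has conditional density $p_{X_t^\top u_t/m}$.

Fixing $(\Xi,Z)$ gives a deterministic adversary. Suppose that, with probability at least $p$, the regret is large and this adversary has dimension at most $D$. By averaging, some fixed adversary of dimension at most $D$ then forces large regret with probability at least $p$. We also note that two items whose losses always coincide cannot both belong to a switchable set.

\begin{lemma}\label{lem:change}
Fix the learner's random bits. Let two values of $\Xi$ give rules $u,u'$ and laws $P,Q$ for the history up to some fixed round. If $\sum_t(X_t^\top(u_t-u_t'))^2\le m^2\kappa$ on an event $E$ of this history, then $P(E)\le e^{40\kappa}\sqrt{Q(E)}$.
\end{lemma}

\begin{proof}
Let $\rho_t$ be the likelihood ratio of $P$ to $Q$ for the $t$-th observation. By \eqref{eq:chi}, the product of the terms $\rho_t^2\exp(-80(X_t^\top(u_t-u_t'))^2/m^2)$ is a $Q$-supermartingale. Hence $\E_Q[\one_E\prod_t\rho_t^2]\le e^{80\kappa}$. Apply the Cauchy--Schwarz inequality to $P(E)=\E_Q[\one_E\prod_t\rho_t]$.
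\end{proof}

By Jensen's inequality, the conclusion survives averaging over any variables that were held fixed.

Suppose now that $\Xi$ includes independent $U_1,\dots,U_d\sim\mathrm{Ber}(\rho)$, which are independent of the rest of $\Xi$. Given $N_0$, call an item \emph{neglected} if it is selected fewer than $N_0$ times in total. Let $\mathsf n_y$ be the number of neglected items with $U_i=y$.

\begin{lemma}\label{lem:neglect}
Assume that for each $i$ there is an event $K_i$ of probability at least $1-\iota$, determined by the rest of $\Xi$, with the following property. On $K_i$ and for every fixed history, flipping $U_i$ changes $u_t$ only in coordinate $i$, and by at most $\eps$. Then, for every integer $k\ge1$,
\[
\Pp(\mathsf n_0\ge d/4,\ \mathsf n_1<k)\le4\iota+4e^{40N_0\eps^2/m^2}\sqrt{k/(\rho d)} .
\]
\end{lemma}

\begin{proof}
Let $p$ be the probability on the left. Let $H_i$ be the event that $i$ is neglected and fewer than $k$ items $j\ne i$ with $U_j=1$ are neglected. Then
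\[
\sum_i(1-U_i)\one_{H_i}=\mathsf n_0\one\{\mathsf n_1<k\},\qquad\sum_iU_i\one_{H_i}=\mathsf n_1\one\{\mathsf n_1\le k\}\le k .
\]
So the average over $i$ of $\Pp(H_i\mid U_i=0)$ is at least $p/4$, and that of $\Pp(H_i\mid U_i=1)$ is at most $k/(\rho d)$. Lemma~\ref{lem:change}, applied to $H_i\cap K_i$, gives
\[
\Pp(H_i\mid U_i=0)\le\iota+e^{40N_0\eps^2/m^2}\sqrt{\Pp(H_i\mid U_i=1)} .
\]
Averaging over $i$ proves the claim.
\end{proof}

\subsection{The terms $m$ and $m\log(D/m)$}

\begin{proposition}\label{prop:dense}
Some oblivious adversary, with rank and switching dimension at most $2$, forces $R_T\ge rm\sqrt T/384$ with probability at least $1/24$.
\end{proposition}

\begin{proof}
Take $\rho:=1/2$, $\eps:=rm/(16\sqrt T)$, and $u_{t,i}:=-\eps U_i$. By \eqref{eq:chi}, the chain rule, and Pinsker's inequality, flipping $U_i$ changes the law of the history by at most $\sqrt{40T}\eps/m\le r/2$ in total variation. Hence $\E[U_iX_{t,i}]\le\E[X_{t,i}]/2+r/8$, and $\E[U^\top X_t]\le5m/8$. Choosing the better item from each of $m$ disjoint pairs shows that $\E\max_xU^\top x\ge3m/4$. Therefore $\E R_T\ge\eps T/12$. Since $R_T\le\eps T$, we have $\Pp(R_T\ge\eps T/24)\ge1/24$.
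\end{proof}

\begin{proposition}\label{prop:dim}
If $D\le d$ and $D/m$ exceeds a universal constant, some adversary with rank and switching dimension at most $D$ forces $R_T=\Omega(\sqrt{dmT\log(D/m)})$ with probability at least $1/2$.
\end{proposition}

\begin{proof}
Take $\rho:=D/(1000d)$, $N_0:=\lceil8rT\rceil\le9rT$, and $\eps^2:=m^2\log(D/m)/(160N_0)$. Then $\eps\le1/16$. Let $u_{t,i}:=-\eps U_i$ if $i$ has been selected fewer than $N_0$ times before round $t$, and $u_{t,i}:=0$ otherwise.

With probability at least $0.9$ we have $\sum_iU_i\le D/100$. On this event the rank and the dimension are at most $1+D/100\le D$. Also $\mathsf n_0\ge d-d/8-d/100\ge d/4$, and the learner's total discount is at most $(\eps/m)N_0d/100\le0.09\eps T$.

Lemma~\ref{lem:neglect} with $\iota=0$ and $k=m$ bounds $\Pp(\mathsf n_0\ge d/4,\ \mathsf n_1<m)$ by $4\sqrt{1000}\,(m/D)^{1/4}\le0.1$. By Chebyshev's inequality, $\sum_t\gamma_t\ge T/2$ with probability at least $0.9$. So, with probability at least $0.7$, all of these bounds hold and $m$ items keep their discount throughout. In that case $R_T\ge0.41\eps T$.
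\end{proof}

\subsection{The term $m\log\log(d/m)$}

\begin{proposition}\label{prop:loglog}
If $b$ exceeds a universal constant, some adversary of switching dimension at most $6m$ forces $R_T=\Omega(\sqrt{dmT\log b})$ with probability at least $1/3$.
\end{proposition}

\begin{proof}
\textbf{Parameters.}
Set
\begin{gather*}
R:=\lfloor\sqrt b\rfloor,\qquad\kappa:=\tfrac1{10}\log b,\qquad T_0:=\lfloor T/(2R)\rfloor,\qquad W_\ast:=de^{-\kappa R/25},\\
N_0:=\lceil40rT_0\rceil,\qquad N_1:=\lceil100N_0/R\rceil,\qquad\eps^2:=m^2\kappa/(40N_1).
\end{gather*}
Asymptotic notation refers to $b\to\infty$ and is uniform in the other parameters. We have $T\ge d\ge1/r=e^{b-1}$, $rT\ge b^2$, and $\kappa R=o(b)$. It follows that $N_1=\Theta(rT/R^2)$ and
\begin{equation}\label{eq:params}
\eps=o(1),\quad\frac{Rme^\kappa}{W_\ast}=o(1),\quad RN_1+R\sqrt T=o(T_0),\quad\eps T_0=\Theta\big(\sqrt{dmT\log b}\big).
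\end{equation}

\medskip\noindent\textbf{The adversary.}
Take $\rho:=1/2$. Item $i$ is \emph{good} if $U_i=1$ and \emph{bad} otherwise. Bad items always have $u_{t,i}=\eps$. Good items have $u_{t,i}=0$, except as specified below.

The first $2RT_0$ rounds form $R$ epochs, each with two halves of length $T_0$. An item is \emph{quiet} in an epoch if it is selected fewer than $N_1$ times in the first half. Its weight in epoch $j$ is $w_{j,i}:=e^{-\kappa q}$, where $q$ is the number of earlier epochs in which it was not quiet. Let $W_j$ be the total weight of the good items.

At the start of epoch $j$, the adversary makes $m$ independent draws $I_{j,1},\dots,I_{j,m}$. Each returns the good item $i$ with probability $w_{j,i}/(W_j+W_\ast)$, and otherwise a dummy symbol $\ast$ of weight $W_\ast$. To implement a draw, $\Xi$ contains independent standard exponential variables for all $d$ items and for $\ast$. The draw returns the good item or dummy with the smallest ratio of this variable to its weight. Each draw also has an independent fair bit $A_{j,a}$ in $\Xi$.

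The adversary keeps a set of \emph{winners}, initially empty. If there are fewer than $m$ winners at the start of epoch $j$, it \emph{probes} every item $I_{j,a}$ that has $A_{j,a}=1$ and is not yet a winner. A probe works as follows.
\begin{itemize}
\item In the first half, the item has $u_{t,i}=-\eps$ until it has been selected $N_1$ times in that half.
\item If the item is quiet, it becomes a winner.
\item Otherwise it has $u_{t,i}=\eps$ at the start of the second half, for as many rounds as its discount lasted.
\end{itemize}
At all times, the winners and the items probed in the current epoch number at most $2m$ in total.

\medskip\noindent\textbf{The dimension.}
By Kolmogorov's inequality, with probability at least $0.99$,
\begin{equation}\label{eq:clock}
\max_{t\le T}\Big|\sum_{s\le t}(\gamma_s-2/3)\Big|\le5\sqrt T .
\end{equation}
Fix any $(\Xi,Z)$ satisfying \eqref{eq:clock}, and consider any play. A probe that has been taken back changes the item's cumulative loss by at most $20\eps\sqrt T/m$. At most $R$ such probes change it by less than $\Delta/2$. Thus, at every time and apart from at most $2m$ exceptions, any two good items have cumulative losses that differ by less than $\Delta$.

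A switchable set therefore contains at most $4m+1$ good items. Otherwise we could split them into two parts with more than $2m$ items each, and these parts could not be separated by $\Delta$. It also contains at most one bad item. The dimension is at most $4m+2\le6m$.

\medskip\noindent\textbf{Many good items are neglected.}
Let $\mathcal S$ be the event that bad items are selected at most $4mT_0$ times in total. With probability $1-o(1)$, there are at least $0.4d$ items of each type. In that case $\mathcal S$ implies $\mathsf n_0\ge0.4d-4mT_0/N_0\ge d/4$.

Let $K_i$ be the event that, in each of the $Rm$ draws, the exponential variable of $i$ exceeds $1/W_\ast$ times that of the dummy. Then $\Pp(K_i)\ge1-Rm/W_\ast$. On $K_i$, item $i$ is never drawn, because its weight is at most $1$. Flipping $U_i$ then affects no other item.

Apply Lemma~\ref{lem:neglect} with $k:=\lceil de^{-3\kappa R/100}\rceil$. Since $40N_0\eps^2/m^2\le\kappa R/100$, we obtain
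\begin{equation}\label{eq:many}
\Pp(\mathcal S,\ \mathsf n_1<k)\le o(1)+4Rm/W_\ast+8e^{-\kappa R/200}=o(1).
\end{equation}

\medskip\noindent\textbf{The weights locate quiet items.}
Let $\mathcal M$ be the event that $\mathsf n_1\ge k$ and there are fewer than $m$ winners at the end. Let $O_j$ be the event that epoch $j$ starts with fewer than $m$ winners and its quiet good items have total weight at least $e^{-\kappa}(W_j+W_\ast)/2$.

A neglected item fails to be quiet in at most $N_0/N_1\le R/100$ epochs. Hence, on $\mathcal M$,
\[
d\ge W_1\ge\dots\ge W_{R+1}\ge ke^{-\kappa R/100}\ge W_\ast .
\]
If $\mathcal M$ occurs and $O_j$ does not, the quiet good items have weight less than $e^{-\kappa}W_j$. Then $W_{j+1}\le2e^{-\kappa}W_j\le e^{-\kappa/2}W_j$. This can happen in at most $2R/25$ epochs, so
\begin{equation}\label{eq:open}
0.92\,\Pp(\mathcal M)\le\frac1R\sum_j\Pp(O_j).
\end{equation}

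\medskip\noindent\textbf{Quiet items become winners.}
Let $E_{j,a}$ be the event that epoch $j$ starts with fewer than $m$ winners, and that $I_{j,a}$ is an item which is quiet in epoch $j$ and differs from all earlier winners and all other draws of that epoch. Each pair $(j,a)$ for which $E_{j,a}$ occurs and $A_{j,a}=1$ produces a different winner. Thus
\[
\frac1{Rm}\sum_{j,a}\Pp(E_{j,a}\mid A_{j,a}=1)\le\frac4R .
\]
If $A_{j,a}=0$, the draw $I_{j,a}$ has no effect on the interaction. It therefore keeps its stated distribution when we condition on the interaction and on all other hidden variables. The fewer than $2m$ excluded items have total probability at most $2m/W_\ast\le e^{-\kappa}/4$. Hence
\[
\Pp(E_{j,a}\mid A_{j,a}=0)\ge\tfrac14e^{-\kappa}\,\Pp(O_j\mid A_{j,a}=0).
\]
The event $E_{j,a}$ is decided by the end of the first half of epoch $j$. On this event and up to that time, flipping $A_{j,a}$ changes $X_t^\top u_t$ in fewer than $N_1$ rounds, by $\eps$ each time. Lemma~\ref{lem:change} gives
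\[
\Pp(E_{j,a}\mid A_{j,a}=0)\le e^\kappa\sqrt{\Pp(E_{j,a}\mid A_{j,a}=1)} .
\]
Combine the last three displays with $\Pp(O_j)\le\frac12+\frac12\Pp(O_j\mid A_{j,a}=0)$, and average over $(j,a)$. Since $e^{2\kappa}=b^{1/5}$, we get
\[
\frac1R\sum_j\Pp(O_j)\le\frac12+\frac{4e^{2\kappa}}{\sqrt R}=\frac12+o(1).
\]
By \eqref{eq:many} and \eqref{eq:open}, with probability at least $0.45-o(1)$, either $\mathcal S$ fails or there are at least $m$ winners.

\medskip\noindent\textbf{The regret.}
The noise $Z_t$ is independent of $(X_t,u_t)$ and of the past. By Chebyshev's inequality, $|\sum_t(\gamma_t-2/3)X_t^\top u_t|\le5\eps m\sqrt T$ with probability at least $0.99$. The learner collects at most $RmN_1$ discounts. By \eqref{eq:params}, on this event,
\[
\frac1m\sum_t\gamma_tX_t^\top u_t\ge\frac83\eps T_0\one\{\mathcal S\text{ fails}\}-o(\eps T_0).
\]
If $\mathcal S$ fails, we compare with $m$ good items that were never probed. They exist when there are at least $0.4d$ good items, and they have $u_{t,i}=0$ throughout. If instead there are $m$ winners, we compare with these. Each has $\sum_tu_{t,i}=-\eps T_0$, so \eqref{eq:clock} gives $\sum_t\gamma_tu_{t,i}\le-\frac23\eps T_0+20R\eps\sqrt T$.

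In both cases $R_T\ge(2/3-o(1))\eps T_0$. All the required events, including \eqref{eq:clock}, hold together with probability at least $0.43-o(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Suppose first that $\log(1/\delta)\ge\Lambda/2$. For $\delta\le2^{-36}$ and $T\ge4dm^2\log(1/\delta)$, \cite[Proposition~4]{BCC26} gives an oblivious sequence with action losses in $[0,1]$ and
\[
\Pp\big(R_T\ge2^{-16}\sqrt{dT\log(1/\delta)}\big)\ge\delta .
\]
In that construction the items form at most three classes with identical losses inside each class. Its rank and dimension are therefore at most $\min\{3,d\}\le D$.

Otherwise $\Lambda\le2m\log(eDb/m)$. Let $C_0$ be the larger of the constants in Propositions~\ref{prop:dim} and~\ref{prop:loglog}, increased if necessary so that $b>C_0$ implies $d\ge6m$.
\begin{itemize}
\item If $\max\{D/m,b\}\le C_0$, then $\Lambda=O(m)$ and $r=\Omega(1)$. Proposition~\ref{prop:dense} applies.
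\item If $D/m>C_0$ and $D/m\ge b$, then $\Lambda=O(m\log(D/m))$. Proposition~\ref{prop:dim} applies.
\item If $b>C_0$ and $b>D/m$, then $\Lambda=O(m\log b)$ and $D\ge6m$. Proposition~\ref{prop:loglog} applies.
\end{itemize}
In each case $R_T=\Omega(\sqrt{dT\Lambda})$ with probability at least $1/24\ge\delta$. The last case does not arise when $D\ge mb$, which proves the statement about rank.\qed

\end{document}
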